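\documentclass[10pt,onecolumn]{IEEEtran}
\usepackage{amsthm,amsmath,amssymb}
\usepackage{cite}
\newtheorem{definition}{Definition}
\newtheorem{lemma}{Lemma}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{proposition}{Proposition}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Prb}{\mathbb{P}}
\newcommand{\ind}{\mathbf{1}}

\begin{document}
\title{Hardness of Selective $\alpha$-Fair Scheduling over\\ Ordered Fading Channels for $1<\alpha<\infty$}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
A base station can recover some of the throughput lost to fairness by blocking users and being $\alpha$-fair to the rest. Destounis, Paschos and Gesbert argued that, over independent and stochastically ordered channels, it is optimal to admit the strongest users, so that $O(K)$ simulated schedulers (\emph{experts}) suffice for $K$ users. We show that for $1<\alpha<\infty$ this fails by an unbounded factor. If at least $s$ users must be admitted, exactly $\binom{K-1}{s-1}$ experts chosen from the user order are needed to guarantee any fixed fraction of the optimal throughput. The corresponding number is $1$ for $\alpha\le 1$, and $s$ for max-min fairness when $s<K$. Knowing the channel statistics does not remove the difficulty. For every rational $\alpha>1$ and $\epsilon\in(0,1)$, it is NP-hard to come within a factor $2^{L^{1-\epsilon}}$ of the optimal throughput on inputs of $L$ bits, even if $K^{1-\epsilon}$ extra users may be blocked. Blocking nobody is within a factor $2^{O(L)}$. The hardness holds for independent ordered channels with at most four states each, and for independent Rayleigh fading with a common monotone rate table given in the input. The hard instances have a super-polynomial spread of mean rates, which is unavoidable for such factors.
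\end{abstract}

\section{Introduction}

A fair scheduler spends many slots on users with poor channels, and the resulting loss of throughput is called the Price of Fairness \cite{pof}. \emph{Selective fairness}, introduced by Destounis, Paschos and Gesbert \cite{dpg}, reduces this loss by admission control. The base station admits at least $s$ of its $K$ users, serves them $\alpha$-fairly, and chooses the admitted set to maximize total throughput. There are exponentially many sets to choose from. The main structural claim of \cite{dpg} is that, if the channels are independent and stochastically ordered, one of the sets formed by the strongest users is optimal. Their policy therefore simulates one scheduler, called an expert, for each such set, and follows the best.

We ask what can be guaranteed under these assumptions, by this policy or any other. The answer depends on $\alpha$. Recall that $\alpha=1$ is proportional fairness, $\alpha=2$ is minimum potential delay fairness, and $\alpha=\infty$ is max-min fairness \cite{mowalrand,massoulie}. \emph{We prove that, unless P$=$NP, for no rational $\alpha$ strictly between proportional and max-min fairness can an efficient algorithm guarantee even a $2^{-L^{1-\epsilon}}$ fraction of the optimal throughput, where $L$ is the input length. At both ends of this range a $1/K$ fraction is easy to obtain.}

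We first study policies that, like the one in \cite{dpg}, choose their experts from the order of the users. A three-user example shows that the strongest users need not be optimal. We then determine, for every $\alpha$, the exact number of experts needed for a bounded loss (Theorem \ref{th:experts}). For $1<\alpha<\infty$ one needs every set of $s$ users that contains the strongest user.

In the second part we allow any polynomial-time algorithm that knows the channel laws, and prove the hardness result (Theorem \ref{th:hard}). The mechanism is the following. When $\alpha>1$, a very strong user receives a very small share of the slots. Its throughput is then governed by the rare slots in which all the other admitted users fade together, and the probabilities of such events can encode a Boolean formula. Finally, we carry both lower bounds over to Rayleigh fading with a common, adversarially chosen rate table (Theorem \ref{th:rayleigh}).

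These are worst-case results, and the hard instances have mean rates spread far more widely than in a real cell. They concern the problem with a hard bound on the number of admitted users \cite[Sec.~III]{dpg}. They make no claim about the variant with an average blocking constraint, or about the gains simulated in \cite{dpg}.

\subsection{Related work}

Gradient-based scheduling converges to the $\alpha$-fair throughputs of a given user set \cite{stolyar}, so we identify an expert with the set that it serves. The worst-case loss due to fairness, without admission control, is studied in \cite{pof,tradeoff}; our bound for $\alpha\le1$ is an elementary estimate of that type. It is well known that enlarging the feasible set can hurt a participant in a fair solution \cite{kalai}, and that adding capacity to a wired network can lower its total $\alpha$-fair throughput \cite{tang}. Our three-user example is an instance of the same effect. Our comparison lemma is related to the population monotonicity of concave welfare maximization in cake-cutting \cite{segal}.

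We know of no published lower bound for the admission problem of \cite{dpg}. NP-hardness is known for $\alpha$-fair allocation with inter-cell interference \cite{gupta}. Here there is no interference, and allocating slots to a given set is a convex problem.

The closest work in technique concerns selecting independent random variables. Maximizing the expected maximum is NP-hard but has an approximation scheme \cite{mehta}. Minimizing the expected minimum is hard to approximate, as shown by Eppstein and Lueker \cite{eppstein} and by Goel, Guha and Munagala \cite{goel}. We borrow from this line of work the idea of writing linear functions of the selected set into the exponents of small tail probabilities. Our objective is not an order statistic, since it depends on scheduling weights that react to the selection. The reduction uses this reaction to evaluate clauses.

\section{System model}

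\subsection{Wireless downlink}

A base station serves at most one of $K$ users in each slot. The rate vector $(R_1,\dots,R_K)$ is i.i.d.\ over slots and is observed before each decision. Throughout, the $R_k$ are nonnegative and \emph{independent}, with means $0<\mu_k<\infty$. They take finitely many values, except in Proposition \ref{pr:tables}.

A \emph{rule} for a set $S$ is a random vector $(\phi_k)_{k\in S}$, defined jointly with the rates, with $\phi_k\ge0$ and $\sum_k\phi_k\le1$. It serves user $k$ with probability $\phi_k$ and gives it throughput $\E[R_k\phi_k]$. These throughput vectors form a convex compact set $\mathcal X(S)$.

\begin{definition}[Ordered and separated channels]
The channels are \emph{ordered} if $\Prb(R_1>r)\ge\dots\ge\Prb(R_K>r)$ for all $r$. They are \emph{separated} if each $R_k$ takes at most four values, all positive, and for any two users either the laws are equal or the smallest rate of one exceeds the largest rate of the other.
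\end{definition}

The first condition is Assumption 1 of \cite{dpg}. Separated channels are ordered after relabeling, and a user with a better law has the better rate in every slot.

\subsection{Efficiency and selective fairness}

For $0\le\alpha<\infty$, the fair vector $\boldsymbol x(S)$ maximizes $\sum_{k\in S}g_\alpha(x_k)$ over $\mathcal X(S)$, where $g_\alpha(x)=x^{1-\alpha}/(1-\alpha)$ and $g_1(x)=\ln x$. It is unique for $\alpha>0$. For $\alpha=\infty$ it is the max-min fair vector, which exists and is unique \cite{radunovic}: every feasible $\boldsymbol y$ with $y_i>x_i$ has a coordinate with $y_j<x_j\le x_i$. The admission problem of \cite{dpg} is
\begin{equation}\label{eq:problem}
T^*=\max_{|S|\ge s}T(S),\qquad T(S)=\sum_{k\in S}x_k(S).
\end{equation}
A set has \emph{ratio} $\Gamma$ if $T(S)\ge T^*/\Gamma$. For computational statements $\alpha$ is fixed. The input consists of $s$ and each user's rates and probabilities, written as ratios of binary integers, and its length is $L$.

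\subsection{Bids and prices}

Let $0<\alpha<\infty$ and $\boldsymbol x=\boldsymbol x(S)$. Every $x_k$ is positive, since $\mu_k>0$ and $g_\alpha'(0^+)=\infty$. With the weights $w_k=x_k^{-\alpha}$, the first-order optimality condition is
\begin{equation}\label{eq:foc}
\sum_{k\in S}w_ky_k\le\sum_{k\in S}w_kx_k\qquad\text{for all }\boldsymbol y\in\mathcal X(S).
\end{equation}
Call $w_kR_k$ the \emph{bid} of user $k$, and $P=\max_{k\in S}w_kR_k$ the \emph{price} of the slot. The maximum of the left side of \eqref{eq:foc} is $\E[P]$. Hence a rule that achieves $\boldsymbol x$, which we call a \emph{fair rule}, satisfies almost surely
\begin{equation}\label{eq:auction}
\sum_{k\in S}\phi_kw_kR_k=P .
\end{equation}
In words, every slot with a positive price goes entirely to highest bidders.

We record two consequences. First, suppose that no rate exceeds $r$ and that $P\ge p>0$ almost surely. Every admitted user is sometimes served, so $w_kr\ge p$, that is,
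\begin{equation}\label{eq:floor}
x_k\le (r/p)^{1/\alpha}\qquad\text{for all }k\in S.
\end{equation}
Second, let $\alpha\ge1$ and let $k$ have the smallest throughput. Applying \eqref{eq:foc} to the rule that always serves $k$ gives $x_k^{-\alpha}\mu_k\le Kx_k^{1-\alpha}$. Thus
\begin{equation}\label{eq:min}
\min_{k\in S}x_k\ge \frac1K\min_{k\in S}\mu_k .
\end{equation}

The next lemma bounds individual throughputs from below without solving the convex program. Proofs that do not appear in the text are collected in the Appendix.

\begin{lemma}[Comparison]\label{lem:compare}
Let $0<\alpha<\infty$.
\begin{enumerate}
\item[(a)] Let $v_k>0$ for $k\in S$. Suppose that some rule serves only maximizers of $v_kR_k$ and gives each $k\in S$ throughput at least $v_k^{-1/\alpha}$. Then $x_k(S)\ge v_k^{-1/\alpha}$ for all $k\in S$.
\item[(b)] If $k\in S\subseteq S'$, then $x_k(S)\ge x_k(S')$.
\item[(c)] Replacing one user's channel by a stochastically larger one does not lower that user's own fair throughput.
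\end{enumerate}
\end{lemma}

\section{Optimizing with experts}

\subsection{The strongest users need not be optimal}

Take $\alpha=2$, $K=3$ and $s=2$. Let $R_1=100$ and $R_2=1$ always, and let $R_3$ be $0$ or $1$ with equal probabilities. These channels are ordered. If user 2 is admitted, then $x_2\le1$, so it bids at least $1$ in every slot. By \eqref{eq:floor} we have $x_1\le10$, and therefore
\[
T(\{1,2\})\le11,\qquad T(\{1,2,3\})\le 11 .
\]
In the set $\{1,3\}$, user 1 receives every slot with $R_3=0$, so $T(\{1,3\})\ge50$.

This contradicts the combination of Lemma 1 and Corollary 2 in \cite{dpg}. The step that fails is the assertion, made before that corollary, that a larger feasible region has a fair point with a larger sum. User 3 is a better companion for user 1 because its channel sometimes fades.

\subsection{The exact number of experts}

One might hope to repair the policy by choosing other experts.

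\begin{definition}[Competitive family]
Fix $K$, $s$ and $\alpha$. A family $\mathcal F$ of subsets of $\{1,\dots,K\}$, each with at least $s$ members, is \emph{competitive} if there is a finite $\Gamma$ such that $\max_{S\in\mathcal F}T(S)\ge T^*/\Gamma$ for all ordered channels.
\end{definition}

This is a weak requirement, since $\Gamma$ may depend on $K$, $s$ and $\alpha$ in any way.

\begin{theorem}[Number of experts]\label{th:experts}
Let $1\le s<K$. The smallest size of a competitive family is
\[
\begin{cases}
1, & 0\le\alpha\le1,\\[2pt]
\binom{K-1}{s-1}, & 1<\alpha<\infty,\\[2pt]
s, & \alpha=\infty.
\end{cases}
\]
These sizes are attained, with $\Gamma=K$, by the following families, respectively: the set of all users; all sets of size $s$ that contain user 1; and the sets
\begin{equation}\label{eq:ends}
S_i=\{1,\dots,i\}\cup\{K-s+i+1,\dots,K\},\qquad i=1,\dots,s .
\end{equation}
For $\alpha=\infty$, a set $S_i$ of ratio $K$ can be found in polynomial time.
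\end{theorem}

For $1<\alpha<\infty$ and $s=K/2$, this means $2^{K-O(\log K)}$ experts. For max-min fairness a linear number is enough, but the experts must combine the strongest users with the weakest.

\section{Optimizing with known statistics}

\subsection{Hardness of approximation}

Theorem \ref{th:experts} leaves open the possibility of computing a good set, or a short list of experts, from the channel laws. Our main result excludes this.

\begin{theorem}[Inapproximability]\label{th:hard}
Fix a rational $\alpha>1$, and consider problem \eqref{eq:problem} over independent separated channels.
\begin{enumerate}
\item[(a)] Let $0<\epsilon<1$. Unless P$=$NP, no polynomial-time algorithm always finds a set $S$ with
\[
|S|\ge s-K^{1-\epsilon}\qquad\text{and}\qquad T(S)\ge 2^{-L^{1-\epsilon}}\,T^* .
\]
\item[(b)] Let $c$ be a positive integer. Under the Exponential Time Hypothesis, no polynomial-time algorithm always finds a set with $|S|\ge s$ and ratio $K^c$, even if every number in the input has at most $(\log_2K)^7$ bits.
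\end{enumerate}
Both statements remain true if the algorithm may output a list of sets, only one of which has to qualify.
\end{theorem}

There is little room to strengthen the factor in (a). By \eqref{eq:min}, admitting everybody yields total throughput at least $\min_k\mu_k$, while $T^*\le K\max_k\mu_k$. So blocking nobody has ratio
\[
K\,\frac{\max_k\mu_k}{\min_k\mu_k}=2^{O(L)} .
\]
The same bound shows that super-polynomial hardness requires a super-polynomial spread of mean rates. By (b), a quasi-polynomial spread is enough. Together with Theorem \ref{th:experts}, we obtain a classification.

\begin{corollary}
Assume P$\ne$NP, and let $\alpha\ge0$ be rational or infinite. Over independent ordered channels, problem \eqref{eq:problem} has a polynomial-time algorithm with ratio polynomial in $K$ if and only if $\alpha\le1$ or $\alpha=\infty$.
\end{corollary}

Theorem \ref{th:hard} follows from the next lemma by choosing parameters.

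\begin{lemma}[Reduction]\label{lem:reduction}
Fix a rational $\alpha>1$. There is a constant $c_1$ with the following property. Given a 3-CNF formula with $m$ clauses and integers $\Delta\ge0$, $\Gamma\ge1$ and $K\ge c_1m^3(\Delta+1)$, one can compute, in time polynomial in $K$ and $\log\Gamma$, a separated $K$-user instance and a number $\tau$ such that:
\begin{enumerate}
\item[(i)] if the formula is satisfiable, then $T^*\ge\tau$;
\item[(ii)] from any $S$ with $|S|\ge s-\Delta$ and $T(S)\ge\tau/\Gamma$, a satisfying assignment can be computed in polynomial time.
\end{enumerate}
The instance has $O(m)$ distinct laws, and its numbers have $O(m^4(\Delta+1)\log(\Gamma K))$ bits.
\end{lemma}

\subsection{From formulas to channels}

Let the variables be $\xi_1,\dots,\xi_n$, where $n\le3m$. Define the integers
\begin{align*}
N&=4n, & G&=2n+1, & D&=2(G+1)\Delta+m+3,\\
a&=nD+\Delta+1, & E_0&=G(a+nD), & E_1&=E_0+2nD .
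\end{align*}
Write $\alpha=\alpha_1/\alpha_2$ with integers $\alpha_1>\alpha_2\ge1$, and put
\[
B=(7K^2\Gamma)^{\lceil\alpha\rceil},\quad t_j=B^{-j},\quad \ell=t_{N+1},\quad Z=B^{(N+2)\alpha_1},\quad \delta=Z^{1/\alpha-1}.
\]
Then $\delta=B^{-(N+2)(\alpha_1-\alpha_2)}$ is rational, and
\begin{equation}\label{eq:small}
1/Z\le\delta\le\ell/B .
\end{equation}

Each user has an integer \emph{exponent} $e$ and rate $R=Z^eY$, where $Y$ takes values in $1=t_0>t_1>\dots>t_{N+1}=\ell$. If its weight is $u/Z^e$, we call $u$ its \emph{multiplier}, and its bid is $uY$. We call $\E[Y\phi]$ its \emph{service}. The relation $x=w^{-1/\alpha}$ between throughput and weight becomes
\begin{equation}\label{eq:demand}
\E[Y\phi]=\delta^{e}u^{-1/\alpha}.
\end{equation}
Because $\alpha>1$, we have $\delta<1$, so stronger users receive less service.

Each literal $\lambda$ is given a \emph{level} $j(\lambda)$ and a \emph{threshold} $\theta(\lambda)$:
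\begin{align*}
j(\xi_i)&=2i-1, & \theta(\xi_i)&=E_0+(i-1)D,\\
j(\neg\xi_i)&=N-(2i-1), & \theta(\neg\xi_i)&=E_1-iD .
\end{align*}
The levels are distinct and lie in $\{1,\dots,N-1\}$. Every threshold is at most $E_1-D$.

\medskip
\noindent\rule{\linewidth}{0.4pt}

\noindent\textbf{The instance:}

\noindent\rule[0.05in]{\linewidth}{0.4pt}
\begin{enumerate}
\item \emph{Anchors:} $a$ users of exponent $0$. Each has $Y=\ell$ with probability $\delta^G$, and $Y=1$ otherwise.
\item \emph{Selectors:} for each type $b=1,\dots,2n$, there are $D$ users of exponent $b$. For each of them, $Y$ takes the values
\[
1,\quad t_b,\quad t_{N+1-b},\quad \ell
\]
with respective probabilities $1-\delta^G$, $\delta^G-\delta^{G+1}$, $\delta^{G+1}-\delta^{G+2}$ and $\delta^{G+2}$.
\item \emph{Clause users:} for each clause $c=1,\dots,m$, there are at least $a$ users of exponent $e_c=E_1-D+1+c$. For each literal $\lambda$ of the clause, $Y=t_{j(\lambda)+1}$ with probability $\delta^{e_c-1-\theta(\lambda)}$, which is at most $\delta$. Otherwise $Y=\ell$.
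\item \emph{Leader:} one user of exponent $E_1+1$, with $Y=\ell$ always.
\item \emph{Admission constraint:} add users of clause 1 until there are $K$ users, and set $s=K-nD$.
\end{enumerate}
\noindent\rule[0.05in]{\linewidth}{0.4pt}

The roles are as follows. The anchors prevent the multipliers of the selectors from falling. The admitted selectors determine how often the price can drop below each level, and it cannot drop often enough at the levels of both a literal and its negation. A clause user can obtain its service with a small multiplier if the price drops often enough for one of its literals. Otherwise it must raise its multiplier. This also raises its lowest bid, and hence the price of the cheapest slots, on which the leader depends.

\section{Rayleigh fading}

The motivating case in \cite{dpg} is that of users with the same fading law and different average SNRs. Accordingly, let
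\begin{equation}\label{eq:rayleigh}
R_k=f(\gamma_kH_k),
\end{equation}
where the $H_k$ are i.i.d.\ exponential with mean one, $\gamma_k$ is the average SNR, and $f$ is a nondecreasing rate table common to all users. These channels are independent and are ordered by $\gamma_k$. As an input, such a system is given by $s$, rational SNRs, and the finitely many rational thresholds and values of a step function $f$.

\begin{theorem}[Rayleigh fading]\label{th:rayleigh}
Theorem \ref{th:hard}, and the lower bound of Theorem \ref{th:experts} for $1<\alpha<\infty$, also hold for the channels \eqref{eq:rayleigh} when the step function $f$ is part of the instance.
\end{theorem}

The table in this theorem is adversarial. For the two most common formulas for $f$, the rule of admitting the strongest users behaves in opposite ways.

\begin{proposition}[Linear and Shannon rates]\label{pr:tables}
Let $1<\alpha<\infty$, and consider the channels \eqref{eq:rayleigh} with $\gamma_1\ge\dots\ge\gamma_K$.
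\begin{enumerate}
\item[(a)] If $f(y)=y$, some set $\{1,\dots,i\}$ solves \eqref{eq:problem}.
\item[(b)] If $f(y)=\ln(1+y)$, $K=3$, $s=2$ and $(\gamma_1,\gamma_2,\gamma_3)=(e^M,M^2,1)$, then as $M\to\infty$,
\[
\frac{T(\{1,3\})}{\max\{T(\{1,2\}),T(\{1,2,3\})\}}=\Omega\!\left(\frac{M^{\frac{\alpha-1}{\alpha(\alpha+1)}}}{\ln M}\right).
\]
\end{enumerate}
\end{proposition}

Thus the structural claim of \cite{dpg} is correct for linear rates in this range of $\alpha$. With Shannon rates the loss is unbounded, although it grows very slowly with the SNR.

\section{Conclusions}

Independence and stochastic order do not make selective fairness tractable. For $1<\alpha<\infty$, a bounded loss requires $\binom{K-1}{s-1}$ order-based experts. For rational $\alpha$ in this range, and unless P$=$NP, the best polynomial-time ratio lies between $2^{L^{1-\epsilon}}$ and the $2^{O(L)}$ obtained by blocking nobody. Proportional and max-min fairness avoid both obstacles. Two questions remain open. Our reduction tolerates $K^{1-\epsilon}$ extra blocked users, but this is a vanishing fraction of its blocking budget; does the hardness survive a constant-factor increase of that budget? And are four channel states needed, or do two or three suffice?

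\appendix

\begin{IEEEproof}[Proof of Lemma \ref{lem:compare}]
Let $\boldsymbol x=\boldsymbol x(S)$, with weights $\boldsymbol w$ and fair rule $\boldsymbol\phi$. All three parts follow from one claim.

\emph{Claim.} Let $\boldsymbol v>0$, and suppose that $U=\{k\in S:w_k>v_k\}$ is nonempty. Let $R'_k\ge R_k$ be rates on the same probability space, with equality for $k\in U$. Let $\boldsymbol\psi$ be a rule that serves only maximizers of $v_kR'_k$, and put $y_k=\E[R'_k\psi_k]$. Then $x_k\ge y_k$ for some $k\in U$.

Let $\kappa=\max_kw_k/v_k>1$, and let $A\subseteq U$ be the set of users attaining this maximum. Put $P'=\max_kv_kR'_k$. Let $\mathcal E$ be the event that $P'>0$ and that some user of $A$ attains $P'$. On $\mathcal E$ we have $\max_{k\in A}w_kR_k=\kappa P'$, while every $j\notin A$ has
\[
w_jR_j\le (w_j/v_j)P'<\kappa P' .
\]
So \eqref{eq:auction} gives $\sum_{k\in A}\phi_kv_kR_k=P'$ on $\mathcal E$. On the other hand, $\sum_{k\in A}\psi_kv_kR'_k\le P'\ind_{\mathcal E}$. Taking expectations yields $\sum_{k\in A}v_kx_k\ge\sum_{k\in A}v_ky_k$, which proves the claim.

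(a) Take $R'=R$. If $U$ were nonempty, some $k\in U$ would satisfy $x_k\ge y_k\ge v_k^{-1/\alpha}>w_k^{-1/\alpha}=x_k$. Hence $U$ is empty, as required.

(b) Apply (a) to the weights and the fair rule of $S'$, both restricted to $S$.

(c) Let $i$ be the improved user. Couple the channels so that $R'_i\ge R_i$ and $R'_k=R_k$ for $k\ne i$. Let $\boldsymbol x'$ be the new fair vector, with weights $\boldsymbol v$ and fair rule $\boldsymbol\psi$, so that $U=\{k:x'_k>x_k\}$. Suppose $x'_i<x_i$. Then $i\notin U$. The rule $\boldsymbol\phi$ achieves at least $\boldsymbol x$ under the new rates, and $\boldsymbol x'$ is Pareto optimal, so $U$ is nonempty. The claim gives $x_k\ge x'_k$ for some $k\in U$, a contradiction.
\end{IEEEproof}

\begin{IEEEproof}[Proof of Theorem \ref{th:experts}]
\emph{Case $0\le\alpha\le1$.} For $\alpha=0$, admitting everybody is optimal. Otherwise, let $\boldsymbol x$ be the fair vector of all users and $T$ its sum. For every feasible $\boldsymbol y$, \eqref{eq:foc} and concavity give
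\[
T^{-\alpha}\sum_ky_k\le\sum_kx_k^{-\alpha}y_k\le\sum_kx_k^{1-\alpha}\le K^\alpha T^{1-\alpha}.
\]
Hence $T^*\le K^\alpha T\le KT$.

\emph{Case $1<\alpha<\infty$, upper bound.} An optimal set has a user $k$ with throughput at least $T^*/K$. Remove other users until $s$ remain. If user 1 is absent, put it in the place of $k$. By Lemma \ref{lem:compare}(b) and (c), the resulting set has a user with throughput at least $T^*/K$.

\emph{Case $1<\alpha<\infty$, lower bound.} Fix a set $S^\circ$ of size $s$ that contains user 1. We show that every competitive family contains it. For $0<\eta<1$, let $r_1=1$ and $r_k=\eta^{(3\alpha)^{k-2}}$ for $k\ge2$. A user $k\in S^\circ\setminus\{1\}$ has high rate $r_k$ or low rate $r_k^{2\alpha}$, with equal probabilities. Every other user $k$ has constant rate $r_k$. Since $r_{k+1}=r_k^{3\alpha}$ for $k\ge2$, the channels are separated and ordered.

For $k\in S^\circ$, take $v_k=(2^{-K}r_k)^{-\alpha}$. In units of $2^{K\alpha}$, user 1 bids $1$. Any other member bids $r_k^{1-\alpha}>1$ when high and $r_k^{\alpha}<1$ when low. So user 1 is the unique highest bidder when all the others are low, and a member $k\ne1$ is the unique highest bidder when it alone is high. Each of these events has probability at least $2^{-K}$. Lemma \ref{lem:compare}(a) applies and gives $T(S^\circ)\ge2^{-K}$.

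Any other set $S$ with $|S|\ge s$ contains a user $j\notin S^\circ$. As $x_j\le r_j$, this user always bids at least $r_j^{1-\alpha}\ge\eta^{1-\alpha}$. By \eqref{eq:floor}, $T(S)\le K\eta^{1-1/\alpha}$, which tends to $0$ with $\eta$.

\emph{Case $\alpha=\infty$.} Let $z_k=\Prb(R_k=0)$. For nonempty $Q\subseteq S$, define
\[
V(Q,S)=\min_{k\in Q}\mu_k\prod_{j\in S\setminus Q}z_j .
\]
We claim that
\begin{equation}\label{eq:maxmin}
\max_QV(Q,S)\le T(S)\le K\max_QV(Q,S).
\end{equation}
Fix a rule achieving the max-min fair vector. For the right inequality, let $Q$ consist of the users with the largest throughput. Almost surely, a user $k\in Q$ is not served while some $j\in S\setminus Q$ has a positive rate. Otherwise, moving those slots to $j$ would raise $x_j$ and could lower only $x_k>x_j$, contradicting max-min fairness. By independence, $x_k\le\mu_k\prod_{j\in S\setminus Q}z_j$ for every $k\in Q$. So the largest throughput is at most $V(Q,S)$.

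For the left inequality, fix $Q$. Let $\mathcal E$ be the event that all users in $S\setminus Q$ have rate zero, and let $y_k$ be the throughput that $k\in Q$ collects on $\mathcal E$. If $\sum_{k\in Q}y_k<V(Q,S)$, the fractions $y_k/(\mu_k\Prb(\mathcal E))$ sum to less than one. Increase them slightly and use them as fixed service probabilities on $\mathcal E$. This helps every user of $Q$ and hurts nobody, which is impossible. Thus \eqref{eq:maxmin} holds.

For ordered channels, $\mu_k$ is nonincreasing in $k$ and $z_k$ is nondecreasing. Put
\[
V_i=V(\{1,\dots,i\},S_i)=\mu_i\prod_{j>K-s+i}z_j .
\]
Given nonempty $Q\subseteq S$ with $|S|\ge s$, let $i=\min\{\max Q,s\}$. Then $\min_{k\in Q}\mu_k\le\mu_i$ and $|S\setminus Q|\ge s-i$, so $V(Q,S)\le V_i$. By \eqref{eq:maxmin}, the set $S_i$ with the largest $V_i$ has ratio $K$. It can be computed in polynomial time.

Finally, fix $i\le s$. Give the first $i$ users constant rate $M>1$, and the next $K-s$ users constant rate $1$. Give the last $s-i$ users rate $0$ or $1$ with equal probabilities. By \eqref{eq:maxmin}, $T(S_i)\ge2^{-K}M$. Any other set $S$ with $|S|\ge s$ contains a user with $\mu_j=1$ and $z_j=0$. Then $V(Q,S)\le1$ for all $Q$, and $T(S)\le K$. Letting $M\to\infty$ shows that a competitive family contains each $S_i$. These $s$ sets are distinct because $s<K$.
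\end{IEEEproof}

\begin{IEEEproof}[Proof of Lemma \ref{lem:reduction}]
\emph{Size and separation.} We have $D=O(m(\Delta+1))$ and $a=O(m^2(\Delta+1))$. Both $E_1$ and the number $a+2nD+ma+1$ of users before padding are $O(m^3(\Delta+1))$; this fixes $c_1$. Since $\log Z=O(m\log(\Gamma K))$, the bounds on bit length and running time follow.

There are $2n+m+2$ laws, and their exponents are distinct:
\[
0<1<\dots<2n<e_1<\dots<e_m<E_1+1 .
\]
The rates of exponent $e$ lie in $[\ell Z^e,Z^e]$, and $\ell Z>1$ by \eqref{eq:small}. Each law has at most four values. So the channels are separated, and the largest rate is the leader's rate $\ell Z^{E_1+1}$. We set
\[
\tau=\frac{Z^{(E_1+1)/\alpha}}{6K}.
\]

\emph{Joint fading.} For $0\le j\le N$, an anchor has $\Prb(Y<t_j)=\delta^G$. A selector of type $b$ has $\Prb(Y<t_j)=\delta^{G+h_b(j)}$, where
\[
h_b(j)=\ind_{\{b\le j\}}+\ind_{\{N+1-b\le j\}} .
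\]
Note that $h_b(j)+h_b(N-j)=2$ and $h_b(N)=2$. Suppose that $S$ contains $a'$ anchors and $C_b$ selectors of type $b$, and let $C=\sum_bC_b$. Let $\mathcal F_j$ be the event that all anchors and selectors in $S$ have $Y<t_j$. By independence,
\[
\Prb(\mathcal F_j)=\delta^{q(j)},\qquad q(j)=G(a'+C)+\sum_bC_bh_b(j).
\]
The integers $q(j)$ can be computed from $S$ in polynomial time, and they satisfy
\begin{equation}\label{eq:mirror}
q(j)+q(N-j)=2G(a'+C)+2C,\qquad q(N)=G(a'+C)+2C .
\end{equation}

\emph{Proof of (i).} Take a satisfying assignment. For each $i$, block all selectors of type $2i-1$ if $\xi_i$ is true, and all selectors of type $2i$ if it is false. Admit everybody else. Then $|S|=s$, $a'=a$, $C=nD$ and $q(N)=E_1$.

If $\xi_i$ is true, then $q(2i-1)=E_0+(i-1)D$. If it is false, then $q(2i-1)=E_0+iD$, and \eqref{eq:mirror} gives $q(N-2i+1)=E_1-iD$. Hence
\begin{equation}\label{eq:true}
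q(j(\lambda))=\theta(\lambda)\qquad\text{for every true literal }\lambda .
\end{equation}

We apply Lemma \ref{lem:compare}(a) with the following multipliers: $u_0=(2K)^\alpha$ for anchors and selectors, $2u_0$ for clause users, and $3u_0$ for the leader. The rule serves a highest bidder and breaks ties uniformly. As in \eqref{eq:demand}, we must check that a user with exponent $e$ and multiplier $u$ has service at least $\delta^eu^{-1/\alpha}$. We express bids in units of $u_0$. Any given collection of clause users is entirely in state $\ell$ with probability at least $1-3K\delta\ge1/2$.

\begin{itemize}
\item An anchor or selector has $Y=1$ with probability at least $1/2$. No bid ever exceeds $1$, since clause users bid at most $2t_2$ and the leader bids $3\ell$. So its service is at least $1/(2K)=u_0^{-1/\alpha}$, which is enough.

\item Consider a user of clause $c$. Let $\lambda$ be a true literal of the clause and $j=j(\lambda)$. Suppose that this user is in state $t_{j+1}$, that $\mathcal F_j$ occurs, and that all other clause users are in state $\ell$. The user bids $2t_{j+1}\ge2B\ell$. Anchors and selectors bid at most $t_{j+1}$, and everybody else bids at most $3\ell$. So the user is served. By independence, \eqref{eq:true} and \eqref{eq:small}, its service is at least
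\[
\ell\cdot\delta^{e_c-1-\theta(\lambda)}\cdot\delta^{\theta(\lambda)}\cdot\tfrac12\ \ge\ \delta^{e_c}.
\]

\item The leader is the unique highest bidder when all admitted users are in state $\ell$. Its service is therefore at least $\ell\,\delta^{E_1}/2\ge\delta^{E_1+1}$.
\end{itemize}
The last two bounds suffice because the multipliers exceed $1$. By Lemma \ref{lem:compare}(a), the leader's fair throughput is at least $(Z^{E_1+1}/(3u_0))^{1/\alpha}\ge\tau$.

\emph{Proof of (ii).} Let $|S|\ge s-\Delta$. At most $nD+\Delta=a-1$ users are blocked. So $S$ contains an anchor and a user of every clause, and
\[
C\ge nD-\Delta,\qquad a'+C\ge a+nD-\Delta .
\]
By \eqref{eq:mirror} and the choice of $D$,
\begin{align}
q(j(\xi_i))+q(j(\neg\xi_i))&\ge E_0+E_1-2(G+1)\Delta=\theta(\xi_i)+\theta(\neg\xi_i)+m+3,\label{eq:exclusive}\\
q(N)&\ge E_1-(G+2)\Delta\ge E_1-D+m+3\ge e_c+1\quad\text{for every }c.\label{eq:bottom}
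\end{align}

Say that a literal $\lambda$ \emph{passes} if $q(j(\lambda))\le\theta(\lambda)+1$. By \eqref{eq:exclusive}, a literal and its negation cannot both pass. Set $\xi_i$ to true exactly when the literal $\xi_i$ passes. This assignment is computed in polynomial time, and it makes every passing literal true. Suppose that it violates clause $c$. Then
\begin{equation}\label{eq:fail}
q(j(\lambda))\ge\theta(\lambda)+2\qquad\text{for every literal $\lambda$ of clause $c$.}
\end{equation}
We show that $T(S)<\tau/\Gamma$. From now on, multipliers and services are those of the fair vector $\boldsymbol x(S)$, so \eqref{eq:demand} holds for every admitted user.

First, every admitted anchor has throughput at most $1$, and hence multiplier at least $1$. The same is true of the multiplier of every admitted selector. Indeed, a selector of type $b$ with $u<1$ can be served only when a fixed admitted anchor is in state $\ell$. Its service would then be at most $\delta^G<\delta^b<\delta^bu^{-1/\alpha}$, contrary to \eqref{eq:demand}. It follows that a bid below $t_j$ can win only on $\mathcal F_j$.

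Next, take an admitted user of clause $c$, and suppose that its multiplier is $u<B$. In state $t_{j+1}$ it bids less than $t_j$, so it can be served only on $\mathcal F_j$. This includes the state $\ell$, for which $j=N$. The events $\mathcal F_j$ are independent of its own state. By \eqref{eq:fail} and \eqref{eq:bottom}, its service is at most
\[
\sum_{\lambda\text{ in clause }c}\delta^{e_c-1-\theta(\lambda)}\,\delta^{q(j(\lambda))}+\delta^{q(N)}\ \le\ 4\delta^{e_c+1}\ \le\ \frac{\delta^{e_c}}{B}\ <\ \delta^{e_c}u^{-1/\alpha}.
\]
This contradicts \eqref{eq:demand}. So its multiplier is at least $B$, and the price is at least $B\ell$ in every slot. Applying \eqref{eq:floor} with $r=\ell Z^{E_1+1}$ gives
\[
T(S)\le K\left(\frac{Z^{E_1+1}}{B}\right)^{1/\alpha}\le\frac{Z^{(E_1+1)/\alpha}}{7K\Gamma}<\frac\tau\Gamma .
\]
Thus the assignment satisfies the formula whenever $T(S)\ge\tau/\Gamma$.
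\end{IEEEproof}

\begin{IEEEproof}[Proof of Theorem \ref{th:hard}]
So that the argument also applies to Theorem \ref{th:rayleigh}, we leave a spare factor $3$ in $\Gamma$, and use only the weaker bound $O(m^5(\Delta+1)\log(\Gamma K))$ on the bit length of each number. We may assume that $m$ is large.

(a) Let $d=\lceil4/\epsilon\rceil$, and apply Lemma \ref{lem:reduction} with
\[
K=m^{\lceil5/\epsilon\rceil},\qquad\Delta=\lceil K^{1-\epsilon}\rceil,\qquad\Gamma=3\cdot2^{K^d}.
\]
The hypothesis on $K$ holds because $K^\epsilon\ge m^5$. The construction takes time polynomial in $m$. It lists $O(K)$ numbers, so $L=O(K^{d+3})$ and $L\le K^{d+4}$. Since $(d+4)(1-\epsilon)\le d$, we get $2^{L^{1-\epsilon}}\le\Gamma/3$.

Run the supposed algorithm, decode an assignment from each set that it outputs, and test the assignments. If the formula is satisfiable, parts (i) and (ii) of the lemma show that one of them satisfies it. This decides 3-SAT in polynomial time.

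(b) Take $\Delta=0$, $K=2^{\lceil m^{0.9}\rceil}$ and $\Gamma=3K^c$. Each number has $O(m^5\log K)$ bits, which is at most $(\log_2K)^7$ for large $m$. The same procedure decides satisfiability in time $K^{O(1)}=2^{o(m)}$. Under the Exponential Time Hypothesis, 3-SAT with $m$ clauses has no algorithm with this running time \cite{ipz}.
\end{IEEEproof}

\begin{IEEEproof}[Proof of Theorem \ref{th:rayleigh}]
Let $1<\alpha<\infty$. We convert any separated instance into a system \eqref{eq:rayleigh}, with the same user order, whose total throughputs $T'$ satisfy
\begin{equation}\label{eq:close}
\tfrac12T(S)\le T'(S)\le\tfrac32T(S)\qquad\text{for all }S.
\end{equation}
Let $A\ge2$ be the least integer such that all rates and all nonzero probabilities lie in $[1/A,A]$. Put
\[
J=2AK,\qquad\zeta=J^{-2\lceil\alpha\rceil-4}/72 .
\]

\emph{The table.} Number the distinct laws $i=1,2,\dots$ from weakest to strongest. Let law $i$ have values $r_{i,1}<r_{i,2}<\cdots$, and put $h_{i,c}=-\ln\Prb(R\ge r_{i,c})$ for $R$ with this law. A user $k$ with law $i$ can be realized by setting $R_k=r_{i,c}$ for the largest $c$ with $h_{i,c}\le H_k$. We have $h_{i,1}=0$, $h_{i,c+1}-h_{i,c}\ge1/A$ and $h_{i,c}\le\ln A$.

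Choose rationals $h'_{i,c}\in[h_{i,c}+\zeta,\,h_{i,c}+2\zeta]$ with $O(\log(1/\zeta))$ bits. They increase with $c$ and lie in $[\zeta,1/\zeta)$. Give the users with law $i$ the average SNR $\zeta^{-2i}$. The thresholds
\[
\zeta^{-2i}h'_{i,c}\in[\zeta^{-2i+1},\zeta^{-2i-1})
\]
increase in the lexicographic order of $(i,c)$. By separation, so do the rates $r_{i,c}$. Let $f(y)$ be the rate belonging to the largest threshold not exceeding $y$, and $0$ if there is none. Then $f$ is nondecreasing.

The rate $R'_k=f(\gamma_kH_k)$ equals $R_k$ unless $H_k\ge1/\zeta$ or $H_k$ lies in one of at most four intervals $[h_{i,c},h'_{i,c})$. So $\Prb(R'_k\ne R_k)\le9\zeta$, and $\E|R'_k-R_k|\le\eta:=9\zeta A$.

\emph{Stability.} Fix $S$. Let $\boldsymbol x,\boldsymbol x'$ be its fair vectors in the two systems, with weights $\boldsymbol w,\boldsymbol w'$. All means are at least $1/(2A)$, so by \eqref{eq:min} all these throughputs lie in $[1/J,A]$. Using the fair rule of one system in the other changes each throughput by at most $\eta$. Hence \eqref{eq:foc} gives
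\[
\sum_kw_k(x'_k-x_k)\le\eta KJ^\alpha,\qquad\sum_kw'_k(x_k-x'_k)\le\eta KJ^\alpha .
\]
By the mean value theorem, $(w_k-w'_k)(x'_k-x_k)\ge A^{-\alpha-1}(x'_k-x_k)^2$. Adding the two inequalities therefore yields
\[
(x'_k-x_k)^2\le18\zeta KA^{\alpha+2}J^\alpha\le18\zeta J^{2\alpha+2}\le\frac1{4J^2}.
\]
So $|x'_k-x_k|\le x_k/2$, which proves \eqref{eq:close}.

\emph{Transfer.} By \eqref{eq:close}, the ratio of any set changes by a factor of at most $3$. The instances used for $1<\alpha<\infty$ in Theorem \ref{th:experts} are separated, so that lower bound carries over. For the instances of Lemma \ref{lem:reduction}, the conversion takes polynomial time. They have $O(m)$ laws, so each new number has $O(m\log(AK))=O(m^5(\Delta+1)\log(\Gamma K))$ bits. The proof of Theorem \ref{th:hard} allows for both this length and the factor $3$.
\end{IEEEproof}

\begin{IEEEproof}[Proof of Proposition \ref{pr:tables}]
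(a) Given $S$, replace its $i$-th strongest member by user $i$, for every $i$. In law, this multiplies the rate of each member $k$ by some $\beta_k\ge1$. The weights $v_k=w_k/\beta_k$ reproduce the old bids, and the old fair rule now gives throughput
\[
\beta_kx_k\ge\beta_k^{1/\alpha}x_k=v_k^{-1/\alpha}.
\]
By Lemma \ref{lem:compare}(a), no fair throughput decreases.

(b) Let $M$ be large and $t=M^{(1-\alpha)/(1+\alpha)}\le1/4$. For the set $\{1,3\}$, take $v_3=20^\alpha$ and $v_1=v_3t/M$. The event $\{1\le H_1\le2\}$ has probability above $1/5$, and on it $M\le R_1\le2M$.

If in addition $H_3\ge1$, then $R_3\ge\ln2>2t$, and user 3 is the unique highest bidder. This gives it throughput at least $(\ln2)/(5e)>1/20=v_3^{-1/\alpha}$. If instead $H_3<t$, which has probability at least $t/2$, then $R_3<t$, and user 1 is the unique highest bidder. This gives it throughput at least $Mt/10$, while $v_1^{-1/\alpha}=Mt/20$. By Lemma \ref{lem:compare}(a),
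\[
T(\{1,3\})\ge Mt/20=M^{2/(\alpha+1)}/20 .
\]

Now let $S\supseteq\{1,2\}$. By Jensen's inequality, $\mu_1\le2M$, $\mu_2\le3\ln M$ and $\mu_3\le1$. Also, $\Prb(R_2<\ln M)\le1/M$. If $3Mw_1\ge w_2\ln M$, then
\[
x_1\le x_2\,(3M/\ln M)^{1/\alpha}=O(M^{1/\alpha}\ln M).
\]
Otherwise, user 1 is served only when $R_2<\ln M$ or $R_1>3M$. Since $R_1\le M+H_1$, the latter event implies $R_1\le\frac32H_1$. Hence $x_1\le\mu_1/M+\frac32\le4$. In both cases $T(S)=O(M^{1/\alpha}\ln M)$. The result follows from $\frac2{\alpha+1}-\frac1\alpha=\frac{\alpha-1}{\alpha(\alpha+1)}$.
\end{IEEEproof}

\end{document}
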